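\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsthm}
\usepackage{times,amssymb,amsmath,amsfonts}
\usepackage[noadjust]{cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Fq}{\mathbb{F}_{q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\SER}{SER}

\begin{document}

\title{A short proof that the codeword symbols in polar codes have equal SER under SC decoding on symmetric channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a polar code over $\Fq$ with kernel $\left[\begin{smallmatrix}1&0\\ \alpha&1\end{smallmatrix}\right]$, $\alpha\neq0$, whose information set is upward closed in the bitwise order. Li, Ye and Hu proved that on any $\Fq$-symmetric memoryless channel, successive cancellation (SC) decoding with uniform tie-breaking gives every codeword symbol the same symbol error rate (SER). We give a short, self-contained proof of their theorem. It rests on one identity between $2\times2$ matrices, and it uses no induction, no recursive description of the decoder, and no reduction to the all-zero codeword.
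\end{abstract}

\section{Introduction}

Ar{\i}kan's polar codes \cite{Arikan09} attain the capacity of binary-input memoryless symmetric channels with the successive cancellation (SC) decoder. This decoder estimates the message symbols in a fixed order, and their error rates can differ widely. In his work on systematic polar codes \cite{Arikan11}, Ar{\i}kan found by simulation that the re-encoded codeword bits at the information positions are on average more reliable than the information bits themselves.

While revisiting these simulations, Li, Ye and Hu \cite{LYH22} noticed that the error rate of a codeword bit does not depend on its position. They pointed out that for binary polar codes this follows from a theorem of Geiselhart et al.\ \cite[Theorem~2]{Geiselhart21}, by which lower-triangular affine permutations commute with SC decoding of decreasing monomial codes. (Further permutations that commute with the binary SC decoder were identified in \cite{Pillet21,Ye22}.) The main theorem of \cite{LYH22} establishes the equality of the symbol error rates (SER) over every finite field $\Fq$, for $\Fq$-symmetric channels, upward closed information sets, and uniform tie-breaking. Its proof reduces to the all-zero codeword and then follows a family of symmetries through the recursive implementation of the decoder by induction.

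In this paper, we prove the same theorem directly from the definition of the decoder. The SC decoder selects nested cosets of the subspaces spanned by the last rows of the encoding matrix. The index sets of these rows are upward closed, just like the information set. Hence the linear algebra that makes a map a symmetry of the code also makes it a symmetry of the decoder, and the recursion never has to be examined.

The ingredients have precedents. Our symmetries are, up to sign, products of those in \cite{LYH22}. For $q=2$ they are the translations of the binary index, which preserve decreasing monomial codes by \cite{Bardet16}. Successive decisions are viewed as choices of cosets in the work of Presman et al.\ on kernel design \cite{Presman14}. Mori and Tanaka \cite[Lemma~12]{Mori14} record that multiplying a kernel on the left by an invertible upper-triangular matrix yields equivalent synthetic channels. Our contribution is to combine these ideas into a direct proof, which does not invoke any of the cited results.

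Section~\ref{sect:2} fixes the notation and states the theorem, Section~\ref{sect:3} proves it, and Section~\ref{sect:4} compares the argument with that of \cite{LYH22}.

\section{Background and the main result} \label{sect:2}

We work in the setting of \cite{LYH22}. A memoryless channel $W:\Fq\to\cY$ is \emph{$\Fq$-symmetric} if there are permutations $\sigma_c$ $(c\in\Fq)$ and $\pi_a$ $(a\in\Fq^*)$ of $\cY$ such that
\begin{equation} \label{eq:sym}
W(\sigma_c(y)|x+c)=W(y|x)=W(\pi_a(y)|ax) \quad\text{for all } x\in\Fq,\ y\in\cY .
\end{equation}

Let $n=2^m$. Vectors are rows, all indices start from $0$, and $u_{[a:b]}$ stands for $(u_a,\dots,u_b)$. Fix $\alpha\in\Fq^*$ and put\footnote{In \cite{LYH22} it is also assumed that $\alpha$ generates $\Fq$ over its prime field, so that the codes polarize. We do not need this. The condition $\alpha\neq0$ is implicit in \cite{LYH22}, whose proof uses $\alpha^{-1}$.}
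$$
\bF=\begin{bmatrix}1&0\\ \alpha&1\end{bmatrix},\qquad \bG_n=\bF^{\otimes m}.
$$
The matrix $\bG_n$ is invertible. An information set $\cA\subseteq\{0,\dots,n-1\}$ and frozen values $\bar u_i\in\Fq$, $i\notin\cA$, determine the polar code
$$
\cC=\{u\bG_n:\ u\in\Fq^n,\ u_i=\bar u_i \text{ for all } i\notin\cA\}.
$$

For $y\in\cY^n$ and $x\in\Fq^n$, let $W^n(y|x)=\prod_t W(y_t|x_t)$. The synthetic channels are
\begin{equation} \label{eq:synth}
W_i^{(n)}(y,u_{[0:i-1]}|u_i)=\frac{1}{q^{n-1}}\sum_{u_{[i+1:n-1]}\in\Fq^{n-i-1}}W^n(y|u\bG_n).
\end{equation}
Given $y$, the SC decoder chooses $\hat u_0,\dots,\hat u_{n-1}$ in this order. For $i\notin\cA$ it sets $\hat u_i=\bar u_i$. For $i\in\cA$ it draws $\hat u_i$ uniformly from the maximizers of $a\mapsto W_i^{(n)}(y,\hat u_{[0:i-1]}|a)$. Its output is the codeword $\hat u\bG_n\in\cC$, and we write $D(x|y)$ for the probability that this output equals $x$.

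When $\bar x\in\cC$ is transmitted, the SER of the $j$th codeword symbol is\footnote{Like \cite{LYH22}, we write sums over the channel outputs. If $W(\cdot|x)$ is a density with respect to a $\sigma$-finite measure preserved by all $\sigma_c$ and $\pi_a$, as for the binary-input AWGN channel, the proof is the same with integrals over $y$.}
\begin{equation} \label{eq:ser}
\SER_j(\bar x)=\sum_{y\in\cY^n}\sum_{x\in\cC}W^n(y|\bar x)\,D(x|y)\,\mathbf 1[x_j\neq\bar x_j].
\end{equation}
Its average over $\bar x\in\cC$ is denoted by $\SER_j(\cC,W)$.

Write $i=\sum_{r=0}^{m-1}2^rb_r(i)$ in binary, and let $i\succeq h$ mean that $b_r(i)\ge b_r(h)$ for every $r$. A set $\cB\subseteq\{0,\dots,n-1\}$ is \emph{upward closed} if $h\in\cB$ and $i\succeq h$ imply $i\in\cB$.

\begin{theorem}[{\cite[Theorem~1]{LYH22}}] \label{thm:main}
Let $\cA$ be upward closed, let the frozen values be arbitrary, and let $W$ be an $\Fq$-symmetric memoryless channel. Then $\SER_j(\bar x)=\SER_0(\bar x)$ for all $\bar x\in\cC$ and all $0\le j\le n-1$. In particular,
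$$
\SER_0(\cC,W)=\SER_1(\cC,W)=\dots=\SER_{n-1}(\cC,W).
$$
\end{theorem}

The theorem is stated in \cite{LYH22} in the averaged form, which is equivalent to the form for each $\bar x$ by Lemma~2 of that paper. The hypothesis on $\cA$ is the same as there, and the example $n=2$, $\cA=\{0\}$ given there shows that it cannot be dropped.

\section{Proof of the main result} \label{sect:3}

Let $g_0,\dots,g_{n-1}$ be the rows of $\bG_n$, and let $V(\cB)$ be the span of $\{g_h:h\in\cB\}$. We abbreviate $V_i=V(\{i,\dots,n-1\})$, so that $\Fq^n=V_0\supset V_1\supset\dots\supset V_n=\{0\}$.

\subsection{The SC decoder in terms of cosets}

The \emph{$y$-weight} of a set $K\subseteq\Fq^n$ is $\sum_{z\in K}W^n(y|z)$. Let $x\in\cC$ and $0\le i\le n-1$. Among the cosets of $V_{i+1}$ that lie in $x+V_i$ and meet $\cC$, let $\cM_i(x,y)$ be the set of those of largest $y$-weight.

\begin{lemma} \label{lm:coset}
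For all $x\in\cC$ and $y\in\cY^n$,
$$
D(x|y)=\prod_{i=0}^{n-1}\frac{\mathbf 1[\,x+V_{i+1}\in\cM_i(x,y)\,]}{|\cM_i(x,y)|}.
$$
\end{lemma}

\begin{proof}
Write $x=u\bG_n$. The cosets of $V_{i+1}$ in $x+V_i$ are the $q$ sets
$$
K_a=\{v\bG_n:\ v_{[0:i-1]}=u_{[0:i-1]},\ v_i=a\},\qquad a\in\Fq .
$$
By \eqref{eq:synth}, the $y$-weight of $K_a$ is $q^{n-1}W_i^{(n)}(y,u_{[0:i-1]}|a)$. Since $x\in\cC$, every $K_a$ meets $\cC$ if $i\in\cA$, and only $K_{\bar u_i}$ does if $i\notin\cA$. In both cases, a decoder that has chosen $u_{[0:i-1]}$ draws its next symbol uniformly from $\{a:K_a\in\cM_i(x,y)\}$. As $K_{u_i}=x+V_{i+1}$, the $i$th factor is the probability that it draws $u_i$.
\end{proof}

\subsection{A symmetry of all upward closed spans}

A matrix is \emph{monomial} if it has exactly one nonzero entry in each row and each column.

\begin{lemma} \label{lm:S}
For each $0\le j\le n-1$, there is an $n\times n$ monomial matrix $\bS$ with $\bS_{j,0}\neq0$ such that $V(\cB)\bS=V(\cB)$ for every upward closed set $\cB$.
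\end{lemma}

\begin{proof}
The matrices
\begin{equation} \label{eq:key}
\bP=\begin{bmatrix}0&\alpha^{-1}\\ \alpha&0\end{bmatrix}
\quad\text{and}\quad
\bQ=\begin{bmatrix}-1&\alpha^{-1}\\ 0&1\end{bmatrix}
\quad\text{satisfy}\quad
\bF\bP=\begin{bmatrix}0&\alpha^{-1}\\ \alpha&1\end{bmatrix}=\bQ\bF .
\end{equation}
Therefore $\bG_n\bS=\bT\bG_n$, where
$$
\bS=\bP^{b_{m-1}(j)}\otimes\dots\otimes\bP^{b_0(j)},\qquad
\bT=\bQ^{b_{m-1}(j)}\otimes\dots\otimes\bQ^{b_0(j)} .
$$
The matrix $\bS$ is monomial, and $\bS_{j,0}=\prod_r\alpha^{b_r(j)}\neq0$. Every factor of $\bT$ is upper triangular, so $\bT_{h,i}=0$ unless $i\succeq h$. Row $h$ of $\bG_n\bS=\bT\bG_n$ thus reads $g_h\bS=\sum_{i\succeq h}\bT_{h,i}\,g_i$. For upward closed $\cB$ this gives $V(\cB)\bS\subseteq V(\cB)$, and equality holds because $\bS$ is invertible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\bar x\in\cC$ and $j$. Take $\bS$ from Lemma~\ref{lm:S}, and define a permutation of $\Fq^n$ by
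$$
\varphi(x)=\bar x+(x-\bar x)\bS .
$$
It fixes $\bar x$, and $\varphi(x)_0-\bar x_0=\bS_{j,0}(x_j-\bar x_j)$. The set $\cA$ is upward closed, and so is each set $\{i,\dots,n-1\}$, because $h'\succeq h$ implies $h'\ge h$. Since $\cC=\bar x+V(\cA)$, Lemma~\ref{lm:S} gives
\begin{equation} \label{eq:preserve}
\varphi(\cC)=\cC
\quad\text{and}\quad
\varphi(x+V_i)=\varphi(x)+V_i \quad\text{for all } x\in\Fq^n,\ 0\le i\le n .
\end{equation}

As $\bS$ is monomial, $\varphi(x)_t=a_tx_{\tau(t)}+c_t$ for some permutation $\tau$ of the indices and some constants $a_t\in\Fq^*$, $c_t\in\Fq$. Define a permutation $\psi$ of $\cY^n$ by $\psi(y)_t=\sigma_{c_t}(\pi_{a_t}(y_{\tau(t)}))$. By \eqref{eq:sym},
\begin{equation} \label{eq:lik}
W^n(\psi(y)|\varphi(x))=W^n(y|x)\quad\text{for all } x\in\Fq^n,\ y\in\cY^n .
\end{equation}

Let $x\in\cC$. By \eqref{eq:preserve}, $\varphi$ maps the cosets of $V_{i+1}$ in $x+V_i$ that meet $\cC$ bijectively onto those in $\varphi(x)+V_i$ that meet $\cC$, and it sends $x+V_{i+1}$ to $\varphi(x)+V_{i+1}$. By \eqref{eq:lik}, the $y$-weight of each coset equals the $\psi(y)$-weight of its image. Hence $\varphi$ maps $\cM_i(x,y)$ bijectively onto $\cM_i(\varphi(x),\psi(y))$, and Lemma~\ref{lm:coset} yields
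\begin{equation} \label{eq:equiv}
D(\varphi(x)|\psi(y))=D(x|y).
\end{equation}

Finally, we reindex the sum \eqref{eq:ser} by $\psi$ and $\varphi$. Using $\varphi(\bar x)=\bar x$, \eqref{eq:lik} and \eqref{eq:equiv}, we obtain
\begin{align*}
\SER_0(\bar x)
&=\sum_{y\in\cY^n}\sum_{x\in\cC}W^n(\psi(y)|\bar x)\,D(\varphi(x)|\psi(y))\,\mathbf 1[\varphi(x)_0\neq\bar x_0]\\
&=\sum_{y\in\cY^n}\sum_{x\in\cC}W^n(y|\bar x)\,D(x|y)\,\mathbf 1[x_j\neq\bar x_j]
\;=\;\SER_j(\bar x).
\end{align*}
Averaging over $\bar x\in\cC$ gives the last assertion of the theorem. \qed

\section{The connection to \cite{LYH22}} \label{sect:4}

For $j=2^r$, the map $x\mapsto -x\bS$ is the map $\xi_r^{(m)}$ of \cite{LYH22}, and our closing change of variables follows the one in Lemma~7 of that paper. The two proofs differ in how they reach the equivariance \eqref{eq:equiv}, which accounts for most of the work in \cite{LYH22}. There it takes the following steps:
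\begin{enumerate}
\item the decoder is shown to commute with scalings and translations, which allows the restriction to the all-zero codeword (Lemmas~2--4);
\item the decoder is rewritten as a recursion through the channels $W^-$ and $W^+$ (Section~III-B);
\item these two channels are shown to be $\Fq$-symmetric (Appendix);
\item the flip of the leading binary digit is handled by computations with $W^-$ and $W^+$ and a case distinction (Lemma~5);
\item the other digits are handled by induction (Lemma~6).
\end{enumerate}

The first step is unnecessary here because $\varphi$ is centered at the transmitted codeword. The other four are replaced by the identity \eqref{eq:key}. By Lemma~\ref{lm:coset}, the decoder depends only on the likelihoods, the code $\cC$, and the chain $V_0\supset\dots\supset V_n$, so frozen symbols and ties need no separate treatment. Lemma~\ref{lm:S} shows that the code and the chain are preserved for one and the same reason: their index sets are upward closed.

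\begin{thebibliography}{9}

\bibitem{Arikan09}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

\bibitem{Arikan11}
E.~Ar{\i}kan, ``Systematic polar coding,'' \emph{IEEE Commun. Lett.}, vol.~15, no.~8, pp.~860--862, 2011.

\bibitem{LYH22}
G.~Li, M.~Ye, and S.~Hu, ``All the codeword symbols in polar codes have the same SER under the SC decoder,'' arXiv:2203.14184, 2022.

\bibitem{Geiselhart21}
M.~Geiselhart, A.~Elkelesh, M.~Ebada, S.~Cammerer, and S.~ten Brink, ``Automorphism ensemble decoding of Reed--Muller codes,'' \emph{IEEE Trans. Commun.}, vol.~69, no.~10, pp.~6424--6438, 2021; arXiv:2012.07635.

\bibitem{Pillet21}
C.~Pillet, V.~Bioglio, and I.~Land, ``Classification of automorphisms for the decoding of polar codes,'' arXiv:2110.14438, 2021.

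\bibitem{Ye22}
Z.~Ye, Y.~Li, H.~Zhang, R.~Li, J.~Wang, G.~Yan, and Z.~Ma, ``The complete SC-invariant affine automorphisms of polar codes,'' arXiv:2201.12714, 2022.

\bibitem{Bardet16}
M.~Bardet, V.~Dragoi, A.~Otmani, and J.-P.~Tillich, ``Algebraic properties of polar codes from a new polynomial formalism,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2016, pp.~230--234.

\bibitem{Presman14}
N.~Presman, O.~Shapira, S.~Litsyn, T.~Etzion, and A.~Vardy, ``Binary polarization kernels from code decompositions,'' arXiv:1410.8433, 2014.

\bibitem{Mori14}
R.~Mori and T.~Tanaka, ``Source and channel polarization over finite fields and Reed--Solomon matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2720--2736, 2014; arXiv:1211.5264.

\end{thebibliography}

\end{document}
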